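# Position-Aware ListMLE Without Rank-Differentiability: Tight Regret Bounds for All Weights and Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Position-aware ListMLE (p-ListMLE) attaches decreasing weights to the steps of the Plackett-Luce likelihood. Lan et al. proved it consistent with the weighted pairwise disagreement loss (WPDL) on rank-differentiable probability spaces. However, their theorem says nothing once this assumption fails. This paper removes the assumption. For every list length $n\ge3$, all nonincreasing weights and gains, and every level of excess surrogate risk, we determine the worst-case WPDL regret of p-ListMLE up to an absolute constant. The analysis recovers the earlier theorem, identifies exactly when p-ListMLE is consistent on all distributions, and yields weights that minimize its worst-case bias up to a constant factor. With the usual exponential weights and gains, p-ListMLE loses at most $1/(n-2)$ in sharp-NDCG on any distribution, while ListMLE can lose $1-o(1)$. It also attains at least $3/4$ of the optimal standard NDCG.

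## 1 INTRODUCTION

Ranking functions are evaluated by position-sensitive measures such as NDCG, but they are trained with surrogate losses. The theory of learning to rank asks how much is lost in this substitution.

Xia et al. [13] introduced ListMLE and studied its consistency with the permutation-level 0-1 loss. Lan et al. [6] added position weights and obtained p-ListMLE, which has since been used in generative retrieval [12]. They proved it consistent with WPDL on a rank-differentiable probability space (RDPS), a notion from [5]. They left the choice of weights as a question for further study.

Other lines of work avoid distributional assumptions. Ravikumar et al. [9] characterized the NDCG-consistent surrogates. Buffoni et al. [2] and Calauzènes et al. [3] obtained consistency and regret bounds for order-preserving losses. These guarantees do not cover p-ListMLE, which does not in general order objects by expected gain. Chen et al. [4] bounded the NDCG error by a weighted likelihood loss, but their bound involves the whole surrogate risk, which stays large under label noise. Osokin et al. [7] and Struminsky et al. [11] proposed measuring the *level* of inconsistency of a surrogate, and analyzed quadratic surrogates in this way.

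We apply the last viewpoint to p-ListMLE. Our contributions are the following:

(1) We prove a regret bound that holds for every distribution, with a refinement that contains the consistency theorem of [6].

(2) We prove a matching lower bound for every choice of weights and gains.

(3) We derive distribution-free NDCG guarantees and a near-optimal rule for setting the weights.

Section 2 fixes notation and Section 3 gives two motivating cases. Section 4 states the main theorem and proves its upper bounds, and Section 5 proves its lower bounds. Section 6 discusses consequences and Section 7 concludes.

## 2 BACKGROUNDS

### 2.1 Listwise Learning to Rank

A query $\mathbf x$ has $n\ge3$ objects. Its label is a permutation $\mathbf y$, where $y_i$ is the position of object $i$. A measurable ranking function $f$ assigns scores $f_1,\dots,f_n$. Sorting them in decreasing order, with any rule for ties, puts object $i$ at position $\pi_f(i)$.

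A *gain* is a nonincreasing vector $g\in\mathbb R^n$. The WPDL of a ranking $\pi$ is
$$L_g(\pi;\mathbf y)=\sum_{\pi(i)<\pi(j)}(g_{y_j}-g_{y_i})_+=\sum_k(n-k)g_k-\sum_i(n-\pi(i))g_{y_i}.$$
For nonnegative gains, the *sharp-NDCG* of [6] is $1-L_g/\sum_k(n-k)g_k$. We write $R_g(f)$ for the expected WPDL and $R_g^*$ for its infimum.

For a fixed query, let $\mu_i^g=\mathbb E\,g_{y_i}$. Placing $i$ before $j$ costs $\mu_j^g-\mu_i^g$ more than the opposite order. Hence the conditional regret is
$$\rho_g(\pi)=\sum_{\pi(i)<\pi(j)}(\mu_j^g-\mu_i^g)_+ .$$

We use the seminorm $\|v\|=\sum_{k<l}|v_k-v_l|$. It satisfies $\|v\|\le(n-1)\|v-\kappa\mathbf 1\|_1$ for every real $\kappa$. For nonincreasing $v$ it equals $\sum_{k<n}k(n-k)(v_k-v_{k+1})$. Comparing regrets pair by pair gives, for gains $g,g'$ and $c\ge0$,
$$|\rho_g(\pi)-c\rho_{g'}(\pi)|\le\|g-cg'\|.\tag{1}$$
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

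### 2.2 p-ListMLE

Let $S_k=\{i:y_i\ge k\}$ be the set of objects remaining at step $k$. The p-ListMLE loss is
$$L_p(f;\mathbf y)=\sum_{k=1}^n\alpha_k\Big(\log\sum_{j\in S_k}e^{f_j}-f_{\mathbf y^{-1}(k)}\Big).$$
The last summand is always zero, so we take *weights* to satisfy $\alpha_1\ge\dots\ge\alpha_n=0$ and $\alpha_1>0$. Put $A=\sum_k\alpha_k$. ListMLE is the case $\alpha=(1,\dots,1,0)$. The *exponential* choice recommended in [6] is $\alpha_k=g_k=2^{n-k}-1$.

Let $\Delta(f)$ be the excess of $\mathbb E L_p$ over its infimum among measurable functions. For a fixed query, let $r$ be the conditional surrogate risk and let $\Delta_{\mathbf x}=r(f)-\inf r$. Since $r$ is continuous, near-minimizers can be chosen measurably from $\mathbb Q^n$. Thus $\Delta(f)=\mathbb E\Delta_{\mathbf x}$.

### 2.3 Consistency

The loss is *consistent* on a distribution if $\Delta(f)\to0$ implies $R_g(f)\to R_g^*$. For permutation labels, the assumption of [6] reads as follows.

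**Definition 1.** *A distribution is an RDPS if almost every query has a permutation $\mathbf y^*$ with the following property. Whenever $y_j^*<y_i^*$, exchanging $i$ and $j$ in a label with $y_j<y_i$ never increases its probability, and strictly decreases it for at least one such label.*

We measure the failure of consistency by two quantities. They are versions of the inverse calibration function and the consistency level [1, 7, 11].

**Definition 2.** *For $\varepsilon>0$, let $\Psi(\varepsilon)$ be the supremum of $R_g(f)-R_g^*$ over all distributions and all $f$ with $\Delta(f)\le\varepsilon$.*

*For a distribution with a single query, call $\pi$ attainable if it is induced by vectors of distinct scores with arbitrarily small excess surrogate risk. The bias $\beta(g)$ is the supremum of $\rho_g(\pi)$ over these distributions and their attainable rankings.*

Clearly $\beta(g)\le\Psi(\varepsilon)$. If $\beta(g)>0$, consistency fails on some fixed distribution.

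## 3 MOTIVATIONS

### 3.1 A Toy Case

Take $n=3$ and $\alpha=g=(3,1,0)$. Object 1 is first with probability $2/5$ and last otherwise, and the other two objects are ordered uniformly. The expected gains are $(1.2,0.9,0.9)$.

Modulo constant shifts, $r$ is coercive and strictly convex, so its minimizer has the form $(\lambda,0,0)$. Since $\partial_1r(0)=\frac25(-2)+\frac35\cdot\frac32>0$, we have $\lambda<0$. Thus p-ListMLE puts the best object last, and a distribution-free bound must include a bias term.

### 3.2 A Long List

The bias of ListMLE can be almost total. Let $n$ be large, $u=\lfloor\sqrt n\rfloor$ and $p=1/\log(n/u)$. A fixed set $U$ of $u$ objects occupies the last $u$ positions with probability $p$ and the first $u$ otherwise. The orders within $U$ and its complement are uniform.

At $f=0$, the derivative of the ListMLE loss for the object at position $k$ is $\sum_{l\le k}(n-l+1)^{-1}-1$. This always exceeds $-1$, and it exceeds $\log(n/u)-1$ when $k>n-u$. Its mean is therefore positive on $U$. As in Section 3.1, the minimizer ranks $U$ last.

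With exponential gains, the first $u$ positions carry a $1-o(1)$ share of the gain. ListMLE therefore has expected sharp-NDCG $o(1)$, whereas ranking $U$ first gives $1-o(1)$. The question is how the size of the bias depends on the weights.

## 4 REGRET OF p-ListMLE

### 4.1 Main Result

Define
$$B(\alpha)=\frac{\alpha_2}{\alpha_1}(A-\alpha_1)+\sum_{k\ge3}(k-1)\alpha_k,$$
$$\Lambda(\varepsilon)=\min_{c\ge0}\Big\{\|g-c\alpha\|+cB(\alpha)+c(n-1)\sqrt{2A\varepsilon}\Big\}.$$
The three terms account for the mismatch between weights and gains, the removal of objects from later steps, and inexact minimization.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge3$, all weights $\alpha$, all gains $g$ and all $\varepsilon>0$,*
$$\Lambda(\varepsilon)/C\le\Psi(\varepsilon)\le\Lambda(\varepsilon),\qquad \Lambda(0)/C\le\beta(g)\le\Lambda(0).$$
*In particular, p-ListMLE is consistent on every distribution if and only if $g$ is constant, or $\alpha_2=0$ and $g_2=\dots=g_n$.*

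The last sentence lists the cases in which $\Lambda(0)=0$, so only the inequalities need proof.

### 4.2 Upper Bound

The upper bounds rest on a finer statement for one query. Write $\mu=\mu^\alpha$. For a nonempty set $S$ of size $n-k+1$, put $M(S)=\alpha_kP(S_k=S)$. For $j\in S$ and $i\notin S$, let $S^{ji}$ be $S$ with $j$ replaced by $i$. Define
$$V=\sum_{i,j:\,\mu_j>\mu_i}\ \sum_{S\ni j,\,S\not\ni i}\big(M(S)-M(S^{ji})\big)_+ .$$

**Theorem 2.** *For every label distribution and every ranking $\pi$ that sorts the scores $f$,*
$$\rho_\alpha(\pi)\le\min\{B(\alpha),V\}+(n-1)\sqrt{2A\Delta_{\mathbf x}}.$$

*Proof.* (1) Put $w_i=e^{f_i}$, $w(S)=\sum_{i\in S}w_i$ and $\gamma=\nabla r(f)$. Then
$$\gamma_i=\sum_{S\ni i}M(S)\frac{w_i}{w(S)}-\mu_i.$$
The second derivative of $r$ along $v\in[-1,1]^n$ is an $M$-weighted sum of variances of $v$, so it is at most $\sum_SM(S)=A$. A step of length $\|\gamma\|_1/A$ along $-\operatorname{sign}\gamma$ therefore lowers $r$ by at least $\|\gamma\|_1^2/(2A)$. Hence
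$$\|\gamma\|_1\le\sqrt{2A\Delta_{\mathbf x}}.\tag{2}$$

(2) Suppose $\pi(i)<\pi(j)$, so that $w_i\ge w_j$. We use a quantitative form of the exchange argument of [5, 6]. In $\gamma_j-\gamma_i$, the sets containing both objects contribute at most zero. Pair each $S$ containing $j$ but not $i$ with $S^{ji}$. Since $w_i/w(S^{ji})\ge w_j/w(S)$, we obtain
$$\mu_j-\mu_i\le\gamma_i-\gamma_j+e_{ij},\qquad e_{ij}=\sum_{S\ni j,\,S\not\ni i}\big(M(S)-M(S^{ji})\big)_+\frac{w_j}{w(S)}.\tag{3}$$
Sum (3) over the *inverted* pairs, those with $\pi(i)<\pi(j)$ and $\mu_j>\mu_i$. The gradient terms total at most $(n-1)\|\gamma\|_1$, and $\sum e_{ij}\le V$.

(3) It remains to show $\sum e_{ij}\le B(\alpha)$. A set $S$ from step $k$ omits $k-1$ objects, and $\sum_{j\in S}w_j/w(S)=1$. Step $k$ therefore contributes at most $(k-1)\alpha_k$.

We treat step 2 more carefully. With $p_i=P(y_i=1)$, its contribution to $e_{ij}$ is
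$$\alpha_2(p_i-p_j)_+\frac{w_j}{\sum_{l\ne i}w_l}.$$
For an inverted pair, $\alpha_1p_i\le\mu_i<\mu_j$, so $(p_i-p_j)_+\le\mu_j/\alpha_1-p_j$. For fixed $j$ there are at most $\pi(j)-1$ choices of $i$, and each has $\sum_{l\ne i}w_l\ge(\pi(j)-1)w_j$. Step 2 thus contributes at most
$$\alpha_2\sum_j(\mu_j/\alpha_1-p_j)=\frac{\alpha_2}{\alpha_1}(A-\alpha_1).\qquad\square$$

Combining Theorem 2 with (1), averaging over queries and applying Jensen's inequality gives $\Psi(\varepsilon)\le\Lambda(\varepsilon)$. Letting $\varepsilon\to0$ for each fixed $c$ gives $\beta(g)\le\Lambda(0)$.

### 4.3 RDPS Revisited

On an RDPS, pairing each label with its exchanged version shows that $\mathbf y^*$ sorts $\mu^g$ for every gain. It also shows that $M(S)\le M(S^{ji})$ whenever $y_j^*<y_i^*$. Hence $V=0$.

If the weights decrease strictly, as in [6], the $\mu_i$ are distinct. When $(n-1)\sqrt{2A\Delta_{\mathbf x}}$ is below their smallest gap, Theorem 2 forces every ranking that sorts $f$ to equal $\mathbf y^*$. The scores then have no ties. This event has probability tending to one as $\Delta(f)\to0$, and WPDL is bounded. We recover Theorem 1 of [6] for every gain, including under its convention that ties count as errors.

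## 5 TIGHTNESS OF THE BOUND

We first show that a gain with small bias must be close to a multiple of one particular gain $G$. We then show that $G$ itself has bias at least of order $B(\alpha)$. Both steps use distributions assembled from independent blocks of positions.

### 5.1 Blocks

A *block* is an integer interval $I=[a,b]\subseteq[1,n]$. Consider a random assignment of the objects in $I$ to the positions in $I$. Its *block risk* is the p-ListMLE risk of this shorter list with weights $\alpha_a,\dots,\alpha_b$. Let $v_g(I)$ be the supremum of
$$\sum_{i<j:\ \phi_i=\phi_j}|\mu_i^g-\mu_j^g|$$
over such assignments and minimizers $\phi\in\mathbb R^I$ of their block risks.

**Lemma 1.** *For any family of disjoint blocks, $\beta(g)\ge\sum_Iv_g(I)$.*

*Proof.* Complete the family to a partition with singletons. Choose an assignment and a minimizer in each block, and draw the assignments independently. Deleting later blocks from each log-sum-exp shows that $r$ is everywhere at least the sum of the minimal block risks.

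Choose distinct numbers $\xi_i$ with $\xi_i>\xi_j$ whenever $\mu_i^g<\mu_j^g$. Give object $i$ of the $\ell$-th block the score $\phi_i-T\ell+\xi_i/T$. As $T\to\infty$, the risk tends to the sum of the minimal block risks. The ranking is eventually constant, and it inverts every pair within a block that has $\phi_i=\phi_j$ and unequal expected gains. $\square$

For $k\le b\le n$, define
$$s_k^b=\alpha_k-\sum_{l\le k}\frac{\alpha_l}{b-l+1},\qquad G=s^n.$$
These are weighted forms of the classical log-rank scores [8, 10]. Their increments are
$$s_k^b-s_{k+1}^b=\alpha_k-\alpha_{k+1}+\frac{\alpha_{k+1}}{b-k}\ge0,\tag{4}$$
so $G$ is a gain.

A *profile* on $[a,b]$ is a sequence $(Z_k)_{k\in\mathbb Z}$ that vanishes unless $a\le k<b$ and satisfies $|Z_k-Z_{k-1}|\le1$. Write
$$Z[v]=\sum_{k=a}^{b-1}Z_k(v_k-v_{k+1})=\sum_{k=a}^b(Z_k-Z_{k-1})v_k.$$

**Lemma 2.** *Let $I=[a,b]$ with $a<b$, and let $s=s^b$.*

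*(i) If a profile $Z$ has $Z[s]=0$, then $v_g(I)\ge|I|\,|Z[g]|/3$.*

*(ii) If profiles $Z,Z'$ have $Z[s],Z'[s]>0$, then*
$$v_g(I)\ge\frac{|I|}6\min\{Z[s],Z'[s]\}\Big(\frac{Z[g]}{Z[s]}-\frac{Z'[g]}{Z'[s]}\Big).$$

*Proof.* (i) Put $N=|I|$ and $u=\lfloor N/2\rfloor$. The numbers $u/N+(Z_k-Z_{k-1})/3$, for $k\in I$, lie in $[0,1]$ and sum to $u$. The polytope of such vectors has $0/1$ vertices, so they are the inclusion probabilities of a random $u$-subset of $I$. Place $u$ fixed objects uniformly on this subset and the others uniformly on its complement.

For any vector $v$, the values of $\mathbb E v_{y_i}$ in the two groups differ by $NZ[v]/(3u(N-u))$. At $\phi=0$, the $i$-th derivative of the block risk is a constant minus $\mathbb E s_{y_i}$. These derivatives are equal because $Z[s]=0$, and they sum to zero by shift invariance. Hence $\phi=0$ is a minimizer. Summing over the $u(N-u)$ pairs between the groups proves (i).

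(ii) Apply (i) to the profile $(Z'[s]Z-Z[s]Z')/(Z[s]+Z'[s])$. $\square$

**Lemma 3.** $\min_{c\ge0}\|g-cG\|\le3\beta(g)$.

*Proof.* By $\ell_1$–$\ell_\infty$ duality,
$$\min_{c,\kappa\in\mathbb R}\|g-cG-\kappa\mathbf 1\|_1=\max\{\langle z,g\rangle:\|z\|_\infty\le1,\ z\perp\mathbf 1,\ z\perp G\}.$$
The partial sums of such a $z$ form a profile on $[1,n]$. By Lemmas 1 and 2(i), the maximum is at most $3\beta(g)/n$. So $\|g-cG\|\le3\beta(g)$ for some real $c$. If $c<0$, then $\|g-cG\|=\|g\|+|c|\|G\|$, and we may replace $c$ by $0$. $\square$

Short blocks need a construction with unequal scores.

**Lemma 4.** *If $k\le n-2$, $\alpha_k>0$ and $x=\alpha_{k+1}/\alpha_k$, then $v_g([k,k+2])\ge x^2(g_k-g_{k+2})/72$.*

*Proof.* Name the objects $i,j,o$ and set $e^\phi=(\theta,\theta,1-\theta)$, where $\theta\in\{1/3,1/2\}$. Start from the Plackett-Luce distribution with these parameters. Every step is then correctly specified, so the gradient at $\phi$ is zero. The orders $joi$ and $oij$ each have probability at least $1/6$.

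Move mass $\eta_\theta=x/(6+6\theta x)$ from $joi$ to $ioj$, and mass $1/6$ from $oij$ to $oji$. The derivative in $\phi_i$ changes by
$$-\eta_\theta(\alpha_k+\theta\alpha_{k+1})+\alpha_{k+1}/6=0.$$
By symmetry, the derivative in $\phi_j$ changes by the opposite amount and the derivative in $\phi_o$ does not change. So $\phi$ is still a minimizer. Now
$$\mu_i^g-\mu_j^g=2\eta_\theta(g_k-g_{k+2})-(g_{k+1}-g_{k+2})/3.$$
Since $2(\eta_{1/3}-\eta_{1/2})\ge x^2/36$, one of the two choices of $\theta$ gives the claim. $\square$

### 5.2 The Bias of $G$

Set $\alpha_k=0$ for $k>n$, and let $K=512$.

**Lemma 5.** *Let $m\ge K^5$ be a power of two with $\alpha_m>0$, $\alpha_{2m}\le\alpha_m/2$ and $\alpha_{m/8}\le K\alpha_m$. Then some block $I\subseteq[m/8,4m]$ has $v_G(I)\gtrsim m^2\alpha_m$.*

*Proof.* Scale so that $\alpha_m=1$, and note that $n>m$. By (4),
$$s_p^b-s_q^b\le K\Big(1+\frac{q-p}{b-q}\Big)\qquad(m/8\le p\le q<b\le n).\tag{5}$$
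Let $T(p,q,h)$ be the trapezoid $k\mapsto(h-\operatorname{dist}(k,[p,q]))_+$. It is a profile on any block containing $[p-h,q+h]$. For nonincreasing $v$,
$$h(v_p-v_q)\le T(p,q,h)[v]\le h(v_{p-h}-v_{q+h}).$$
By (4), nonnegative profiles on $[a,b]$ also satisfy $Z[s^b]\ge Z[G]$. We distinguish two cases according to $\sigma=G_{m/4}-G_{m/2}$.

(1) Suppose $\sigma<K^{-2}$. Since (4) gives $\sigma\ge m/(4n)$, we have $n>4m$. Take $b=4m$, $I=[m/8,b]$, and
$$Z=T(m,2m,m/2),\qquad Z'=T(5m/16,7m/16,m/16).$$
Then
$$Z[G]\ge\frac m4,\quad Z[s^b]\le2Km,\quad Z'[G]\le\frac m{16K^2},\quad Z'[s^b]\ge\frac m{16}\cdot\frac m8\cdot\frac1{4m}=\frac mK.$$
In Lemma 2(ii), the first ratio is at least $1/(8K)$ and the second is at most $1/(16K)$.

(2) Suppose $\sigma\ge K^{-2}$. By (5) with $b=n$, we have $G_{3m/4}-G_{7m/8}\le2K$. Cut $[3m/4,7m/8]$ into $32K^4$ intervals of length $2h$, where $h=m/K^5$. On one of them, say $[b-2h,b]$, the gain $G$ falls by at most $1/(16K^3)$. Take $I=[m/8,b]$ and
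$$Z=T(m/4,m/2,m/8),\qquad Z'=T(b-h,b-h,h).$$
Then
$$Z[G]\ge\frac m{8K^2},\quad Z[s^b]\le\frac{5Km}8,\quad Z'[G]\le\frac h{16K^3},\quad Z'[s^b]\ge h.$$
The last bound follows from (4), because $Z'_k=b-k$ and $\alpha_{k+1}\ge1$ for $b-h\le k<b$. The first ratio is at least $1/(5K^3)$ and the second is at most $1/(16K^3)$.

In both cases $|I|$, $Z[s^b]$ and $Z'[s^b]$ are all $\gtrsim m$, so Lemma 2(ii) gives the claim. $\square$

**Theorem 3.** $\beta(G)\gtrsim B(\alpha)$.

*Proof.* We have $B(\alpha)\le\alpha_2^2/\alpha_1+3\alpha_3+\sum_{k\ge4}k\alpha_k$. We bound the three terms in turn, using Lemma 1 throughout.

(1) By (4), $G_k-G_{k+2}\ge\alpha_k-\alpha_{k+2}$. If $\alpha_2\le\alpha_1/2$, Lemma 4 with $k=1$ gives $\beta(G)\ge\alpha_2^2/(144\alpha_1)$.

Otherwise, let $q\ge3$ be the first index with $\alpha_q\le\alpha_1/2$. For $k\le q-2$ we have $\alpha_{k+1}/\alpha_k>1/2$, and $\sum_{k\le q-2}(\alpha_k-\alpha_{k+2})\ge\alpha_1/2$. One residue class modulo 3 carries at least a third of this sum, and its blocks $[k,k+2]$ are disjoint. Lemma 4 gives $\beta(G)\ge\alpha_1/1728$. In either case, $\alpha_2^2/\alpha_1\lesssim\beta(G)$.

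(2) If $n=3$, then $\alpha_3=0$. For $n\ge4$, take the profile on $[1,3]$ with
$$Z_1=\frac{\alpha_2}{2\alpha_1},\qquad Z_2=-\frac{\alpha_1-\alpha_2/2}{2\alpha_1}.$$
By (4), $Z[s^3]=0$ and
$$Z[G]=Z[G]-Z[s^3]=-Z_1\alpha_2\Big(\frac12-\frac1{n-1}\Big)-Z_2\alpha_3\Big(1-\frac1{n-2}\Big)\ge\frac{\alpha_3}8-\frac{\alpha_2^2}{4\alpha_1}.$$
Lemma 2(i) and part (1) give $\alpha_3\lesssim\beta(G)$.

(3) For $t\ge2$, put $\tau_t=4^t\alpha_{2^t}$. Then $\sum_{k\ge4}k\alpha_k\le2\sum_t\tau_t$. Call $t$ a *peak* if $\tau_t>0$ and $\tau_u\le2^{|u-t|}\tau_t$ for all $u\ge2$.

If $\tau_u>0$, any maximizer $t$ of $2^{-|t-u|}\tau_t$ is a peak by the triangle inequality, and it satisfies $\tau_u\le2^{-|t-u|}\tau_t$. Therefore
$$\sum_u\tau_u\le3\sum_{t\text{ peak}}\tau_t.$$
The peaks with $2^t<K^5$ contribute $\lesssim\alpha_3$ in total. At any other peak, $\tau_{t+1}\le2\tau_t$ and $\tau_{t-3}\le8\tau_t$ are the hypotheses of Lemma 5 for $m=2^t$. We obtain a block $I_t\subseteq[2^{t-3},2^{t+2}]$ with $v_G(I_t)\gtrsim\tau_t$. Blocks whose indices agree modulo 6 are disjoint, so these peaks contribute $\lesssim\beta(G)$. $\square$

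### 5.3 Inexact Minimization

**Lemma 6.** $\Psi(\varepsilon)\ge\frac1{50}\|g\|\min\{1,\sqrt{\varepsilon/A}\}$.

*Proof.* Put $t=\frac1{25}\min\{1,\sqrt{\varepsilon/A}\}$ and fix a set $U$ of $u=\lfloor n/2\rfloor$ objects. With probability $1-t$, draw a uniform label. Otherwise, draw a uniform label among those that put $U$ first.

By convexity, symmetry and shift invariance, $\inf r=\inf_\lambda\psi(\lambda)$, where $\psi(\lambda)=r(\lambda\mathbf 1_U)$. The uniform component has zero gradient at $0$, so $|\psi'(0)|\le tA$.

Let $X_k=|S_k\cap U|/|S_k|$. Under the uniform component, for $k<n$,
$$\mathbb E X_k(1-X_k)=\Big(1-\frac1{n-k+1}\Big)\frac{u(n-u)}{n(n-1)}\ge\frac18.$$
The second derivative of $\log(1-X+Xe^\lambda)$ is at least $X(1-X)e^{-|\lambda|}$. Hence $\psi''\ge(1-t)A/(8e)\ge A/25$ on $[-1,1]$. The minimum of $\psi$ therefore lies in this interval, and
$$r(0)-\inf r\le25t^2A/2<\varepsilon.$$

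A small perturbation of $0$ ranks $U$ last and keeps the excess below $\varepsilon$. Its regret is at least $t\sum_{k\le u<l}(g_k-g_l)$. In this sum, the increment $g_k-g_{k+1}$ has coefficient $\min(k,u)\min(n-k,n-u)\ge k(n-k)/2$. So the regret is at least $t\|g\|/2$. $\square$

### 5.4 Proof of the Lower Bounds in Theorem 1

Let $c\ge0$ minimize $\|g-cG\|$. By (1) and Lemma 3, $c\beta(G)\le4\beta(g)$. Theorem 3 then gives $cB(\alpha)\lesssim\beta(g)$.

Next we compare $G$ with $\alpha$. Put $\mathbf e=(1,0,\dots,0)$ and $\lambda=1+\alpha_2/((n-1)\alpha_1)\le3/2$. Then
$$G-\lambda\alpha=\Big(G-\alpha-\frac{\alpha_2}{n-1}\mathbf e\Big)+\frac{\alpha_2}{n-1}\Big(\mathbf e-\frac\alpha{\alpha_1}\Big).$$
By (4), the first vector is nonincreasing and has seminorm $\sum_{k\ge3}(k-1)\alpha_k$. The second has seminorm at most $\alpha_2(A-\alpha_1)/\alpha_1$. Thus $\|G-\lambda\alpha\|\le B(\alpha)$, and
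$$\Lambda(0)\le\|g-c\lambda\alpha\|+c\lambda B(\alpha)\le3\beta(g)+\tfrac52cB(\alpha)\lesssim\beta(g).\tag{6}$$

If $\varepsilon\ge A$, then $\Lambda(\varepsilon)\le\|g\|\le50\Psi(\varepsilon)$ by Lemma 6. Suppose $\varepsilon<A$. By (4) and Chebyshev's sum inequality, $\|G\|=\sum_{k<n}(n-k)\alpha_k\ge nA/2$. The minimality of $c$ gives $c\|G\|\le2\|g\|$. Hence, by Lemma 6,
$$c\lambda(n-1)\sqrt{2A\varepsilon}\le6\sqrt2\,\|g\|\sqrt{\varepsilon/A}\lesssim\Psi(\varepsilon).$$
Adding this to (6) and using $\beta(g)\le\Psi(\varepsilon)$ gives $\Lambda(\varepsilon)\lesssim\Psi(\varepsilon)$. $\square$

## 6 DISCUSSION

### 6.1 Exponential Weights and NDCG

Standard NDCG is $\sum_iD_{\pi(i)}g_{y_i}/\sum_kD_kg_k$, with $D_k=1/\log_2(k+1)$. Below, measures denote expected values and a star denotes the optimum.

**Theorem 4.** *Let $\alpha_k=g_k=2^{n-k}-1$ and $\delta=2\sqrt{2\Delta(f)/A}$. For every distribution and every $f$:*

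*(i) $\text{sharp-NDCG}(f)\ge\text{sharp-NDCG}^*-\frac1{n-2}-\delta$, and the order $1/n$ cannot be improved;*

*(ii) $R_g(f)\le2R_g^*+(n-1)\sqrt{2A\Delta(f)}$;*

*(iii) $\text{NDCG}(f)\ge\frac34\text{NDCG}^*-\delta$.*

*Proof.* By Jensen's inequality it suffices to treat one query. The weights satisfy $\sum_{l>k}\alpha_l\le\alpha_k$ and $\alpha_k\le\alpha_{k-1}-\alpha_k$.

(i) The first property gives $B(\alpha)\le\sum_k(k-1)\alpha_k\le A$. The normalizer $\sum_k(n-k)\alpha_k$ therefore lies between $(n-2)A$ and $(n-1)A$, and Theorem 2 gives the inequality. Since $\alpha_2/\alpha_1\ge1/3$ and $g_1-g_3\ge A/4$, Lemmas 1 and 4 give $\beta(g)\gtrsim A$.

(ii) The second property gives
$$V\le\sum_{\mu_j>\mu_i}\mathbb E\sum_{y_i<k\le y_j}\alpha_k\le\sum_{\mu_j>\mu_i}\mathbb E(\alpha_{y_i}-\alpha_{y_j})_+\le R_g^*.$$
Now apply Theorem 2.

(iii) Let $\mu_{(1)}\ge\dots\ge\mu_{(n)}$ be the sorted expected gains. For each $i$,
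$$\sum_je_{ij}\le\sum_{S\not\ni i}M(S)=\mathbb E\sum_{k>y_i}\alpha_k\le\mu_i.$$
Fix an optimal ranking and $t<n$. Let $J_-$ contain the objects in the top $t$ of $\pi_f$ but not of the optimal ranking, and define $J_+$ conversely. These sets have equal size. If they are nonempty, sum (3) over $J_-\times J_+$ and divide by that size. Since $\mu_i\le\mu_{(t+1)}$ on $J_-$, we get
$$\sum_{j\in J_+}\mu_j-\sum_{i\in J_-}\mu_i\le\|\gamma\|_1+\mu_{(t+1)},$$
which also holds when the sets are empty. By summation by parts, the unnormalized DCG regret is at most
$$\|\gamma\|_1+\sum_{t=2}^n(D_{t-1}-D_t)\mu_{(t)}.$$

For every $T$ we have $1-D_T\le\frac14\sum_{t\le T}D_t$. This is a direct check for $T\le3$. It extends by induction because $D_T/D_{T+1}\le5/4$ for $T\ge3$. The $\mu_{(t)}$ are nonincreasing and nonnegative, so the displayed sum is at most $\frac14\sum_tD_t\mu_{(t)}$. This is a quarter of the optimal DCG. Finally, use (2) and divide by $\sum_kD_k\alpha_k\ge\alpha_1\ge A/2$. $\square$

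Part (i) and Section 3.2 separate the two algorithms under one measure and one class of distributions. The worst-case sharp-NDCG bias is $\Theta(1/n)$ for p-ListMLE and $1-o(1)$ for ListMLE.

### 6.2 Setting the Weights

Theorem 1 also shows how to choose weights for a given gain: subtract the gain near the median position and truncate at zero.

**Theorem 5.** *Let $q=\lceil n/2\rceil+1$ and suppose $g_1>g_q$. Among all weights, $\alpha_k^\circ=(g_k-g_q)_+$ minimizes $\beta(g)$ up to an absolute constant factor.*

*Proof.* Take any weights $\alpha$. Let $c$ attain $E=\Lambda(0)$ and put $\alpha'=c\alpha$. With the convention $B(0)=0$, we have $E=\|g-\alpha'\|+B(\alpha')$.

For any $v$, the average of $\|v-v_l\mathbf 1\|_1$ over $l$ is $2\|v\|/n$. Adding a constant to $g$ changes neither $\beta(g)$ nor $\alpha^\circ$, so we may assume $\|g-\alpha'\|_1\le2E/n$. Monotonicity of $g$ then gives
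$$g_q\sum_{k=3}^q(k-1)\le B(\alpha')+2E\le3E,\qquad(n-q+1)g_q\ge\sum_{k\ge q}g_k\ge-2E/n.$$
Hence $|g_q|\lesssim E/n^2$. Since $\alpha'\ge0$,
$$\|\alpha^\circ-\alpha'\|_1\le\|g-\alpha'\|_1+n|g_q|\lesssim E/n.$$
On the convex cone of weights, every partial derivative of $B$ has absolute value at most $n$, and $B$ is continuous at $0$. The seminorm is also $n$-Lipschitz in $\ell_1$. Therefore $\|g-\alpha^\circ\|+B(\alpha^\circ)\lesssim E$.

By Theorem 1, the left side is at least the bias under $\alpha^\circ$, and $E$ is at most $C$ times the bias under $\alpha$. $\square$

## 7 CONCLUSION

We have determined the worst-case WPDL regret of p-ListMLE up to an absolute constant, with no assumption on the distribution of labels. The upper bound has explicit constants, and its refinement contains the RDPS consistency theorem. Exact consistency on all distributions holds only in degenerate cases, but exponential weights make the sharp-NDCG bias vanish at rate $1/n$.

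The constant $C$ from our lower-bound proof is very large, and we have not optimized it. We do not claim that the factors $2$ and $3/4$ in Theorem 4 are best possible. Sharp constants, labels with ties and restricted function classes remain for future work.
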